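\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\FR}{\mathcal R}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Learning to forecast long-memory mixed moving average fields\\ at the rate of independent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Influenced mixed moving average fields describe raster data whose correlations may decay arbitrarily slowly in time and space. The known learning guarantees for them deteriorate with the memory. We show that this deterioration is not intrinsic to forecasting. Given $N$ frames of $P$ pixels, a modified Gibbs estimator forecasts the next frame with excess risk of order $\sqrt{(KL+1)/(NP)}$, the optimal rate for $NP$ independent observations. This holds for every bounded loss and every mixed spatio-temporal Ornstein-Uhlenbeck process in one or two spatial dimensions with a regular L\'evy seed, for example a Gaussian or normal inverse Gaussian one. No decay rate is assumed or estimated. In a Gaussian example, the usual Gibbs estimator is polynomially slower at every temperature, and so is every estimator that is tested on an independent copy of the field. The main tool is an inequality for time shifts of a L\'evy basis.
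\end{abstract}

\section{Introduction}

A raster data cube contains many observations, but they are strongly correlated. Learning theory usually accounts for this by replacing the number of observations with a smaller effective sample size. This is done for time series in \cite{AW,AG,ACN1} and for spatial or graph-indexed data in \cite{ACN2,Young}. The reduction is unavoidable if the aim is to minimize the population risk. Young \cite{Young} proves a minimax lower bound of this kind for images, and Moldavskaya \cite{Mold} shows that regularly varying sample weights do not improve the slow rate of empirical risk minimization under long memory.

Curato, Furat, Proietti and Str\"oh \cite{CFPS} study forecasting for influenced mixed moving average fields (MMAF). These fields, introduced in \cite{CSS}, can be non-Gaussian and long-range dependent, and in general no formula is available for their predictive distribution. The method of \cite{CFPS}, developed further in \cite{BCP}, estimates the decay rate of a weak dependence coefficient, thins the observations at one pixel accordingly, and trains a Gibbs estimator on the rest. If correlations decay with exponent $\gamma$ and $N$ frames are observed, the thinning rule for their Type II bound gives the rate $N^{-\gamma/(4+2\gamma)}$. In their long-memory example it leaves $17$ examples out of $20000$ frames. They leave open how good a guarantee can be in this regime.

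We show that long memory need not affect the rate at all. A forecast is evaluated on the next frame of the observed realization, and not on an independent one. The slow components of the field prevent us from estimating the population risk, but they are almost the same in the next frame as in the last one. What matters is therefore the \emph{change} of the average loss between two frames. We prove that this change is as small as it would be for independent pixels, and we construct an estimator that pays only for it.

\subsection{Setting}\label{setting}

Let $Z$ be a stationary field on $\Z\times\Z^d$ and let $B\subset\Z^d$ be any set of $P<\infty$ pixels. To each $(n,x)$ we attach an example $V_{n,x}=(X_{n,x},Y_{n,x})\in\R^q$. Its output is $Y_{n,x}=Z_n(x)$, and its input collects earlier values in a cone, see Section \ref{embedding}. The data consist of the $V_{n,x}$ with $1\le n\le N$ and $x\in B$, together with the inputs $X_{N+1,x}$, $x\in B$.

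Let $\mathcal H$ be a measurable space of predictors. The loss of $h\in\mathcal H$ on an example $u$ is $\ell_h(u)\in[0,1]$, jointly measurable in $(h,u)$. The truncated absolute loss of \cite{CFPS} has this form after rescaling. The \emph{frame loss} and the \emph{population risk} are
\[
r_n(h)=\frac1P\sum_{x\in B}\ell_h(V_{n,x}),\qquad R(h)=\E[\ell_h(V_{0,0})].
\]
We write $\rho[\cdot]$ for integration against a probability measure $\rho$ on $\mathcal H$, and $KL(\rho,\pi)$ for its Kullback-Leibler divergence from a fixed \emph{reference distribution} $\pi$. A \emph{randomized estimator} $\hat\rho$ is a probability kernel from the data to $\mathcal H$.

\begin{Definition}
The \emph{forecast risk} of $\hat\rho$ is $\FR(\hat\rho)=\E\big[\hat\rho[r_{N+1}]\big]$.
\end{Definition}

This is the expected loss per pixel of the forecast that is actually issued. If $\rho$ does not depend on the data, then $\FR(\rho)=\rho[R]$. In general $\FR(\hat\rho)$ differs from $\E[\hat\rho[R]]$, which is the expected loss on an independent copy of the field.

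\subsection{Contributions and Outline}

Our main result, Theorem \ref{main}, gives for each $K>0$ an estimator with
\begin{equation}\label{headline}
\FR(\hat\rho)\le\inf_{\rho:\,KL(\rho,\pi)\le K}\rho[R]+2\sqrt{\frac{\kappa K}{NP}}+\frac{1+C_Z}{\sqrt{NP}}\qquad\text{for all $N$ and $B$}.
\end{equation}
The constant $\kappa$ is explicit and depends only on the shape of the input cone. The law of the field enters only through $C_Z$, which does not depend on the loss or the predictors and which the estimator does not use. For $d\le2$ and regular L\'evy seeds, \eqref{headline} covers every mixed spatio-temporal Ornstein-Uhlenbeck (MSTOU) process, however long its memory. The rate is optimal already for independent pixels (Proposition \ref{iid}).

We also treat arbitrary square-integrable seeds, with smooth losses and explicit constants (Theorem \ref{typeII}), and prove a high-probability bound that is valid for all estimators (Theorem \ref{fixed}). Corollary \ref{bayes} shows that the risk of the best forecast based on the true law of $Y$ given $X$ can be matched up to $(NP)^{-1/2+\varepsilon}$.

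Proposition \ref{slow} shows that no bound on the population risk could give these results. For a Gaussian MSTOU process with correlation exponent $\gamma\in(0,1)$ and $P=N$, the excess in \eqref{headline} is $O(N^{-1})$. On an independent copy, no estimator improves on $N^{-\gamma/2}$. The usual Gibbs estimator does not improve on $N^{-\gamma/2}$ even for the forecast risk.

Section \ref{fields} introduces the fields and the coefficient that replaces weak dependence coefficients in our analysis. Section \ref{learning} contains the estimators and the bounds. Section \ref{ensemble} discusses ensemble forecasts and the long-memory example. Appendix \ref{shiftapp} proves the shift inequality, and Appendix \ref{proofs} contains the remaining proofs.

\section{Mixed moving average fields}\label{fields}

\subsection{Notations}

The Euclidean norm is $|\cdot|$, and $C$ denotes a finite constant that may change from line to line. The class $C_b^2$ consists of the functions whose derivatives of order at most two are continuous and bounded.

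Let $(e_\alpha)_{\alpha\in\N_0^q}$ be the orthonormal basis of Hermite functions in $L^2(\R^q)$. They satisfy $\|e_\alpha\|_\infty\le1$ and $\|e_\alpha\|_1\le C\prod_j(1+\alpha_j)^{1/2}$. Put $w_\alpha=c_q\prod_j(1+\alpha_j)^{-2}$, where $c_q$ is chosen so that $\sum_\alpha w_\alpha\|e_\alpha\|_1=1$. We use the Hilbert norm
\[
\|g\|_*^2=\sum_\alpha w_\alpha^{-2}\langle g,e_\alpha\rangle^2 .
\]
Since $|\langle g,e_\alpha\rangle|\le w_\alpha\|g\|_*$, we have $\|g\|_1\le\|g\|_*$. For a Schwartz function $g$, the Hermite differential equation gives
\begin{equation}\label{operator}
\|g\|_*=\|\mathcal Ag\|_2,\qquad \mathcal A=c_q^{-1}\prod_{j=1}^q\tfrac14\big(1+u_j^2-\partial_j^2\big)^2 .
\end{equation}

\subsection{Definition and regularity of MMAF}

Let $\varpi$ be a probability measure on a parameter space $H$, and let $\Pi$ be its product with Lebesgue measure on $\R\times\R^d$. Let $\Lambda$ be a centered L\'evy basis on $H\times\R\times\R^d$, that is, an independently scattered random measure whose integrals satisfy
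\[
\E\big[e^{\ii\Lambda(g)}\big]=\exp\int\Phi(g)\,d\Pi,\qquad
\Phi(t)=-\frac{\sigma_0^2t^2}{2}+\int(e^{\ii ty}-1-\ii ty)\,\nu(dy),
\]
for $g\in L^2(\Pi)$. The law with cumulant function $\Phi$ is the \emph{L\'evy seed}. We normalize its variance $\sigma_0^2+\int y^2\nu(dy)$ to one, and denote by $\F_t$ the $\sigma$-algebra generated by $\Lambda$ up to time $t$.

\begin{Definition}
Let $m\in\R$ and $c>0$, and let $f\in L^2(\Pi)$ vanish outside $\{(A,s,\xi):s\ge0,\ |\xi|\le cs\}$. The MMAF with kernel $f$ and mean $m$ is
\[
Z_t(x)=m+\int f(A,t-s,x-\xi)\,\Lambda(dA,ds,d\xi).
\]
Its variance is $\sigma^2=\int f^2\,d\Pi$.
\end{Definition}

From now on $Z$ is such a field. We observe it on $\Z\times\Z^d$, since other grid steps are absorbed by rescaling. Any upper bound for the speed of propagation can serve as $c$.

\begin{Assumption}[Regularity]\label{regular}
The kernel is bounded and does not vanish almost everywhere on $\{0<s<1\}$. The seed has moments of all orders, and $\operatorname{Re}\Phi(t)/\log|t|\to-\infty$ as $|t|\to\infty$.
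\end{Assumption}

The last requirement is the Hartman-Wintner condition. Gaussian, normal inverse Gaussian and inverse Gaussian seeds satisfy the assumption, and the first two are the ones used in \cite{CFPS}. Gamma and compound Poisson seeds do not satisfy it, but they are covered by Theorem \ref{typeII}. The assumption places no restriction on the memory.

\subsection{The increment coefficient}

For a function $g$ on $H\times\R\times\R^d$, define the norm
\[
[g]^2=\int_{H\times\R\times[0,1)^d}\Big(\sum_{x\in\Z^d}|g(A,s,\xi+x)|\Big)^2d\Pi
=\sum_{x\in\Z^d}\int|g(A,s,\xi)\,g(A,s,\xi+x)|\,d\Pi .
\]

\begin{Definition}
The \emph{increment coefficient} of $Z$ is $\tau=[\dot f\,]$, where $\dot f(A,s,\xi)=f(A,s+1,\xi)-f(A,s,\xi)$.
\end{Definition}

\begin{Proposition}\label{taufinite}
Let $f(A,s,\xi)=k(A,s)\mathbf 1\{|\xi|\le cs\}$, where $k$ is bounded and each $k(A,\cdot)$ is non-negative, non-increasing and convex on $[0,\infty)$. Then, with $C$ depending only on $c$ and $d$,
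\[
\tau^2\le C\int_H\int_0^\infty(1+s)^{2d-2}k(A,s)^2\,ds\,\varpi(dA).
\]
In particular, $\tau^2\le C(\sigma^2+\|k\|_\infty^2)<\infty$ for $d\le2$.
\end{Proposition}

The reason is geometric. An impulse of age $s$ covers about $s^d$ pixels, and this is its weight in $\sigma^2$. In one time step its front crosses about $s^{d-1}$ pixels, and the square of this number is its weight in $\tau^2$. For $d\le2$ the second weight is no larger than the first.

\begin{Example}[MSTOU process \cite{NV}]\label{mstou}
Take $H=(0,\infty)$ and $k(A,s)$ proportional to $e^{-As}$. The variance is finite exactly when $\int A^{-d-1}\varpi(dA)<\infty$. For $d\le2$ this already gives $\tau<\infty$. For $d\ge3$ it is sufficient that $\int A^{1-2d}\varpi(dA)<\infty$.

If $d=c=1$ and $\varpi$ is the Gamma law with shape $2+\gamma$ and rate $1$, the correlation function is
\begin{equation}\label{corr}
\varrho(t,x)=\big(1+\max\{|t|,|x|\}\big)^{-\gamma},
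\end{equation}
see \cite[Appendix A.2]{CFPS}. Every $\gamma>0$ is allowed, and $\gamma\le1$ gives temporal and spatial long-range dependence.
\end{Example}

\section{Learning from all frames and all pixels}\label{learning}

\subsection{Pre-processing the raster data cube}

\subsubsection{Embedding without thinning}\label{embedding}

Fix a past horizon $p\in\N$. We use the cone-shaped inputs of \cite{CFPS},
\[
X_{n,x}=\big(Z_{n-j}(x+\xi):\ 1\le j\le p,\ \xi\in\Z^d,\ |\xi|\le cj\big)\in\R^{q-1},
\]
but we keep all the examples, although they overlap. The geometry enters the bounds through
\[
b=\lceil 2c(p+2)\rceil^d,\qquad \kappa=\tfrac14\,b\,(p+4)^2 .
\]

\subsubsection{Increments of the frame losses}

Put $\Delta_n(h)=r_n(h)-r_{n-1}(h)$. The variance of $r_n(h)$ can decay arbitrarily slowly in $P$. The next theorem shows that $\Delta_n(h)$ behaves as it does for independent pixels. Note that the difference is taken \emph{after} the nonlinear loss has been applied, so $\Delta_n(h)$ is not a function of the differenced field.

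\begin{Theorem}\label{increments}
Let $\tau<\infty$.
\begin{itemize}
\item[(a)] Suppose $\ell_h\in C_b^2$, and put $L_1(h)=\sum_j\|\partial_j\ell_h\|_\infty$ and $L_2(h)=\sum_{j,l}\|\partial_j\partial_l\ell_h\|_\infty$. Then
\[
\E[\Delta_n(h)^2]\le\frac{v(h)}{P},\qquad v(h):=\tau^2\big(L_1(h)^2+\sigma^2L_2(h)^2\big).
\]
\item[(b)] Under Assumption \ref{regular} there is a constant $C_Z<\infty$, depending only on the field and on $p$, with the following property. For all $B$ and $n$ there is an $\F_{n-p-1}$-measurable random function $g_n$ on $\R^q$ such that, for every loss and every $h$,
\[
\E[\Delta_{n+1}(h)\,|\,\F_{n-p-1}]=\int\ell_h(u)g_n(u)\,du,\qquad \E\big[\|g_n\|_*^2\big]\le\frac{C_Z}{P}.
\]
The constant can be chosen uniformly for $m$ in a bounded set.
\end{itemize}
\end{Theorem}

\subsection{PAC Bayesian bounds for the forecast risk}

Fix $\eta>0$. For a bounded measurable $S:\mathcal H\to\R$, let $\rho_S$ be the Gibbs distribution with density $e^{-\eta S}/\pi[e^{-\eta S}]$ with respect to $\pi$. Let
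\[
\Xi=\sum_\alpha w_\alpha G_\alpha e_\alpha,
\]
where the $G_\alpha$ are independent standard normal variables, independent of $\Lambda$. The series converges in $L^1(\R^q)$ almost surely, and $\E\|\Xi\|_1\le1$.

\begin{Definition}[Optimistic Gibbs estimators]\label{estimators}
Let $a\ge0$, and let $k$ be uniform on $\{0,\dots,N-1\}$ and independent of everything else. The estimator $\hat\rho^{\,\mathrm I}$ is the average over $k$ and $\Xi$ of $\rho_M$, where
\begin{equation}\label{estI}
M(h)=r_N(h)+\sum_{n=N-k+1}^Nr_n(h)+a\int\ell_h(u)\,\Xi(u)\,du .
\end{equation}
The estimator $\hat\rho^{\,\mathrm{II}}$ is the average over $k$ of $\rho_M$, where
\[
M(h)=r_N(h)+\sum_{n=N-k+1}^N\big(r_n(h)+\eta\Delta_n(h)^2\big).
\]
\end{Definition}

Both estimators use a window of random length, and both count the last frame once more as a guess for the next one.

\begin{Theorem}[Oracle inequality, \emph{Type I}]\label{main}
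Let $\tau<\infty$ and let Assumption \ref{regular} hold. For all $N\ge1$, all $B$, $\eta>0$ and $a\ge0$,
\begin{equation}\label{oracleI}
\FR(\hat\rho^{\,\mathrm I})\le\inf_\rho\Big\{\rho[R]+\frac{KL(\rho,\pi)}{\eta N}\Big\}+\frac{\eta\kappa}{P}+\frac aN+\frac{C_Z}{P}\min\Big\{\eta,\frac1a\Big\}.
\end{equation}
In particular, \eqref{headline} holds for $\eta=\sqrt{KP/(\kappa N)}$ and $a=\sqrt{N/P}$.
\end{Theorem}

The perturbation $\Xi$ only serves to separate $C_Z$ from $K$. With $a=0$ and the same $\eta$, the excess is at most $(2+C_Z/\kappa)\sqrt{\kappa K/(NP)}$.

The second oracle inequality requires nothing of the seed beyond a finite variance.

\begin{Theorem}[Oracle inequality, \emph{Type II}]\label{typeII}
Let $\tau<\infty$ and $\ell_h\in C_b^2$ for all $h$. For $0<\eta\le\frac12$,
\[
\FR(\hat\rho^{\,\mathrm{II}})\le\inf_\rho\Big\{\rho[R]+\frac{KL(\rho,\pi)}{\eta N}+\frac{\eta\,\rho[v]}{P}\Big\}.
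\]
\end{Theorem}

Take $\eta=\min\{\frac12,\sqrt{KP/(\bar vN)}\}$. The excess over every $\rho$ with $KL(\rho,\pi)\le K$ and $\rho[v]\le\bar v$ is then at most $2\sqrt{\bar vK/(NP)}+2K/N$. This is the independent rate as soon as $N\ge KP/\bar v$.

Theorem \ref{increments} also controls the realized loss on the next frame, whatever algorithm has been used.

\begin{Theorem}[Fixed-time PAC Bayesian bound]\label{fixed}
Let $\tau<\infty$, let Assumption \ref{regular} hold, and let $\delta\in(0,1)$. With probability at least $1-2\delta$, simultaneously for all $\rho$,
\[
\big|\rho[r_{N+1}]-\rho[r_N]\big|\le2\sqrt{\frac{b\,\big(KL(\rho,\pi)+\log(\sqrt2/\delta)\big)}{P}}+\sqrt{\frac{C_Z}{\delta P}} .
\]
\end{Theorem}

For a finite class and uniform $\pi$ we can take $K=\log|\mathcal H|$. The next result shows that the term $\sqrt{K/(NP)}$ in \eqref{headline} cannot be improved.

\begin{Proposition}\label{iid}
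Let $D\in\N$ with $D\le NP$. There are a class of $2^D$ predictors and a finite family of fields that satisfy the hypotheses of Theorem \ref{main} with $C_Z=0$, such that every randomized estimator has
\[
\FR(\hat\rho)-\min_hR(h)\ge\frac1{17}\sqrt{\frac{D}{12\,qNP}}
\]
for one of these fields.
\end{Proposition}

\begin{Remark}[Which ingredients are known?]
The algorithmic devices come from online learning. Using the last loss as a guess for the next is due to \cite{Chiang,RS}, and the quadratic correction in $\hat\rho^{\,\mathrm{II}}$ is that of Steinhardt and Liang \cite{SL}. For stabilization by random perturbations, see \cite{KV,ALST}. Averaging over window lengths turns regret into next-step risk for stationary time series, as in Han, Jana and Wu \cite{HJW}. Risks evaluated on the observed trajectory are also studied in \cite{KM,ZL}. Applied to the sequence of frames with only $|\Delta_n|\le1$, these devices give the rate $\sqrt{K/N}$, with no gain from the pixels.

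The factor $P^{-1/2}$ under long memory comes from Theorem \ref{increments}, which to our knowledge is new, as is the shift inequality behind it. Its proof uses the classical Fock space isometry, see \cite{LP}. The second-order differences in it also appear in the normal approximation bounds of \cite{LPS}. Smoothing a rough function by the density of the most recent noise is a standard device for long-memory linear processes, see Ho and Hsing \cite{HH}.
\end{Remark}

\section{Ensemble forecasts under long memory}\label{ensemble}

\subsection{Implementation and the predictive distribution}

An ensemble forecast based on Theorem \ref{main} is produced as follows.
\begin{itemize}
\item[(i)] Choose $p$, an upper bound $c$ for the speed of propagation, $\pi$ and $K$. These determine $\eta$ and $a$.
\item[(ii)] Draw $k$ and $\Xi$, and then draw $h$ from the Gibbs distribution given by \eqref{estI}.
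\item[(iii)] Issue the forecast $h(X_{N+1,x})$ for each $x\in B$.
\item[(iv)] Repeat (ii) and (iii) for each member of the ensemble.
\end{itemize}
To forecast one given pixel $x^*$, apply the procedure to $B+x^*-x$, with $x$ uniform in $B$. By spatial stationarity, the expected loss at $x^*$ then equals $\FR(\hat\rho^{\,\mathrm I})$.

With a suitable reference distribution we can compete with all predictors at once.

\begin{Corollary}\label{bayes}
Let the hypotheses of Theorem \ref{main} hold, let $\varepsilon>0$, and let $\mathcal H$ be any set of predictors with measurable losses $\ell_h$. There are a finitely supported $\pi$ and a value of $K$, neither depending on the law of the field, such that
\[
\FR(\hat\rho^{\,\mathrm I})\le\inf_{h\in\mathcal H}R(h)+C\,(NP)^{-1/2+\varepsilon}.
\]
The constant depends only on the field, $p$ and $\varepsilon$.
\end{Corollary}

For example, let $\mathcal H$ consist of all measurable maps from inputs to distribution functions. Let the loss be the weighted continuous ranked probability score $\int(h(X)(y)-\mathbf 1\{Y\le y\})^2\,w(dy)$, where $w$ is a probability measure. The infimum is then attained by the true conditional law of $Y$ given $X$. By convexity, the mixture $\hat\rho^{\,\mathrm I}[h(X)]$ has an expected score at most $C(NP)^{-1/2+\varepsilon}$ above that of this unknown law.

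\subsection{Sign forecasts: an example with long memory}

Let $d=c=p=1$ and $B=\{1,\dots,N\}$. Let $Z$ be the Gaussian MSTOU process with unit variance, correlation \eqref{corr} for some $\gamma\in(0,1)$, and unknown mean $m\in[-1,1]$. We forecast the sign of $Y$ under the zero-one loss, with the two constant predictors $h_+$ and $h_-$ and uniform $\pi$. Theorem \ref{main} gives
\[
\sup_{|m|\le1}\big(\FR(\hat\rho^{\,\mathrm I})-\min R\big)\le C/N .
\]

\begin{Proposition}\label{slow}
There is $c_\gamma>0$ such that the following hold for all large $N$.
\begin{itemize}
\item[(i)] Every randomized estimator has $\E[\hat\rho[R]]-\min R\ge c_\gamma N^{-\gamma/2}$ for some $m$.
\item[(ii)] Let $\bar\rho_\lambda\propto\exp(-\lambda\sum_{n=1}^Nr_n)\,\pi$ be the Gibbs estimator on the whole cube. For some $m$,
\[
\FR(\bar\rho_\lambda)-\min R\ge c_\gamma N^{-\gamma/2}\qquad\text{for every deterministic }\lambda\in[0,\infty].
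\]
The case $\lambda=\infty$ is empirical risk minimization.
\item[(iii)] Multiply the kernel by $\sqrt2\cos(\omega s+\omega')$, where the angles $\omega,\omega'$ are additional independent uniform mixing parameters. For the resulting field, every randomized estimator has $\FR(\hat\rho)-\min R\ge c_\gamma N^{-(1+\gamma)/2}$ for some $m$.
\end{itemize}
\end{Proposition}

By (i), forecasting the field is polynomially easier than learning which predictor is better for it. By (ii), the gain depends on the estimator as well as on the notion of risk.

The field in (iii) satisfies Assumption \ref{regular}, so the hypothesis $\tau<\infty$ cannot be dropped from Theorem \ref{main}. The bounds of \cite{CFPS} for the $\theta$-lex weak dependence coefficients are the same for this field as for the MSTOU process, because they involve only integrals of $f^2$. These bounds therefore do not determine the forecasting rate.

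\section{Conclusions}

For MSTOU processes in one and two spatial dimensions with a regular seed, $N$ frames of $P$ pixels give the same forecasting rate as $NP$ independent observations, whatever the memory. Attaining it requires neither thinning nor an estimate of a decay rate. The same holds in every dimension for each regular MMAF with a finite increment coefficient.

The results have some limits. The oracle inequalities hold in expectation. The constant $C_Z$ is not explicit and may grow quickly with the input dimension. For non-regular seeds we need smooth losses and pay the extra term $K/N$. For MSTOU processes with $d\ge3$, the condition $\tau<\infty$ restricts the memory. We have also not determined whether the fast rate $K/(NP)$ is attainable for quadratic scores.

\appendix
\section{Appendix: time shifts of a L\'evy basis}\label{shiftapp}

Write $z=(A,s,\xi)$ and $(Tg)(A,s,\xi)=g(A,s-1,\xi)$. Let $\mathfrak m$ be the product of $\Pi(dz)$ and the probability measure $\sigma_0^2\delta_0(dy)+y^2\nu(dy)$.

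\begin{Proposition}[Shift inequality]\label{shift}
Let $\mathbf g\in L^2(\Pi;\R^l)$, $\mathbf d=T\mathbf g-\mathbf g$ and $\psi\in C_b^2(\R^l)$. With $\zeta_t=\Lambda(\mathbf g)+y\,\mathbf g(z)+ty\,\mathbf d(z)$, define
\begin{align*}
D_1(z,y)&=\int_0^1\nabla\psi(\zeta_t)\cdot\mathbf d(z)\,dt,\\
D_2(z,y,z',y')&=\int_0^1\!\!\int_0^1\mathbf d(z)^\top\nabla^2\psi\big(\zeta_t+t'y'\mathbf g(z')\big)\,\mathbf g(z')\,dt\,dt'.
\end{align*}
Then
\[
\E\big|\psi(\Lambda(T\mathbf g))-\psi(\Lambda(\mathbf g))\big|^2\le\int\E|D_1|^2\,d\mathfrak m+\iint\E|D_2|^2\,d\mathfrak m\,d\mathfrak m .
\]
\end{Proposition}

\begin{proof}
For real $g\in L^2(\Pi)$, put $\chi(g)=\E[e^{\ii\Lambda(g)}]$ and $\tilde g(z,y)=(e^{\ii yg(z)}-1)/y$, with $\tilde g(z,0)=\ii g(z)$. Then $\tilde g\in L^2(\mathfrak m)$. The identity
\[
\Phi(t-t')-\Phi(t)-\Phi(-t')=\sigma_0^2tt'+\int(e^{\ii ty}-1)(e^{-\ii t'y}-1)\,\nu(dy)
\]
gives $\chi(g-g')=\chi(g)\overline{\chi(g')}\exp\langle\tilde g,\tilde g'\rangle$. Expanding the exponential, we get for finite sums
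\begin{equation}\label{fock}
\E\Big|\sum_ic_ie^{\ii\Lambda(g_i)}\Big|^2=\sum_{j\ge0}\frac1{j!}\Big\|\sum_ic_i\chi(g_i)\,\tilde g_i^{\otimes j}\Big\|^2_{L^2(\mathfrak m^j)} .
\end{equation}

First let $\psi(u)=\sum_ic_ie^{\ii\theta_i\cdot u}$ be a trigonometric polynomial. Put $g_i=\theta_i\cdot\mathbf g$ and $\Gamma_j=\sum_ic_i\chi(g_i)\tilde g_i^{\otimes j}$, and let $T_k$ be the shift acting on the $k$-th variable. Since $\chi(Tg)=\chi(g)$, formula \eqref{fock} shows that the left-hand side of the claim equals
\[
\sum_{j\ge1}\frac1{j!}\big\|(T_1\cdots T_j-I)\Gamma_j\big\|^2 .
\]
We have $T_1\cdots T_j-I=\sum_{k\le j}T_1\cdots T_{k-1}(T_k-I)$. The $T_k$ are unitary and $\Gamma_j$ is symmetric, so the sum is at most
\begin{equation}\label{jsquare}
\sum_{j\ge1}\frac{j^2}{j!}\big\|(T_1-I)\Gamma_j\big\|^2 .
\end{equation}
On the other hand, direct integration gives
\[
D_1=\sum_ic_i\,(T\tilde g_i-\tilde g_i)(z,y)\,e^{\ii\Lambda(g_i)},\qquad
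D_2=\sum_ic_i\,(T\tilde g_i-\tilde g_i)(z,y)\,\tilde g_i(z',y')\,e^{\ii\Lambda(g_i)} .
\]
Applying \eqref{fock} for fixed arguments and then integrating, we obtain
\begin{align*}
\int\E|D_1|^2\,d\mathfrak m&=\sum_{j\ge1}\frac{j}{j!}\|(T_1-I)\Gamma_j\|^2,\\
\iint\E|D_2|^2\,d\mathfrak m\,d\mathfrak m&=\sum_{j\ge1}\frac{j(j-1)}{j!}\|(T_1-I)\Gamma_j\|^2 .
\end{align*}
These two expressions add up to \eqref{jsquare}.

Now let $\psi\in C_b^2$. Cutting off smoothly, periodizing and taking Fej\'er means gives trigonometric polynomials whose derivatives of order at most two converge pointwise and boundedly to those of $\psi$. Along this sequence, $|D_1|\le C|\mathbf d(z)|$ and $|D_2|\le C|\mathbf d(z)||\mathbf g(z')|$. Dominated convergence completes the proof.
\end{proof}

\section{Appendix: proofs}\label{proofs}

Conditional expectations given $\F_t$ are defined by integrating out the noise after time $t$. They are thus defined for all $h$ simultaneously and are measurable in $h$.

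\subsection{Proofs of Section \ref{fields}}

\begin{proof}[Proof of Proposition \ref{taufinite}]
Fix $A$ and write $k(s)=k(A,s)$. For $s>0$,
\[
|\dot f(A,s,\xi)|\le\big(k(s)-k(s+1)\big)\mathbf 1\{|\xi|\le cs\}+k(s+1)\mathbf 1\{cs<|\xi|\le c(s+1)\}.
\]
A translate of $\Z^d$ has at most $C(1+s)^d$ points in the ball and at most $C(1+s)^{d-1}$ points in the annulus. Monotonicity and convexity give
\[
k(s)-k(s+1)\le\min\{1,2/s\}\,k(s/2)\le\frac{3\,k(s/2)}{1+s}.
\]
Hence $\sum_x|\dot f(A,s,\xi+x)|\le C(1+s)^{d-1}k(s/2)$. For $-1\le s<0$ the sum is at most $Ck(s+1)$, and for $s<-1$ it vanishes. Squaring and integrating proves the first claim. The second follows because $2d-2\le d$ for $d\le2$, and $\sigma^2$ is a constant multiple of $\iint s^dk^2\,ds\,d\varpi$.
\end{proof}

\subsection{Proofs of Section \ref{learning}}

Write $V_{0,0}=m\mathbf 1+\Lambda(\mathbf f)$ with $\mathbf f=(f_1,\dots,f_q)$. Each $f_j$ is a reflected translate of $f$, so $\|f_j\|_2=\sigma$ and $[Tf_j-f_j]=\tau$. Let $g^x$ denote the spatial translate of a function $g$ by $x$. Expanding the square shows that
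\begin{equation}\label{schur}
\Big\|\sum_{x\in B}|g^x|\Big\|_{L^2(\Pi)}\le\sqrt P\,[g].
\end{equation}
Split $V_{n,x}=U_{n,x}+W_{n,x}$, where $W_{n,x}$ is the contribution of the noise up to time $n-p-1$. Then $U_{n,x}$, which includes the mean, is independent of $\F_{n-p-1}$, and its law does not depend on $(n,x)$.

\begin{Lemma}\label{schwartz}
Under Assumption \ref{regular}, $U_{0,0}$ has a Schwartz density $\mathfrak p$, and $W_{0,0}$ has moments of all orders.
\end{Lemma}

\begin{proof}
The cumulants of $W_{0,0}$ are finite because $f\in L^2\cap L^\infty$ and the seed has all moments.

The kernel $\mathbf k=\mathbf f\,\mathbf 1\{s>-p-1\}$ of $U_{0,0}$ is bounded and vanishes outside a set of finite measure. We claim that its components are linearly independent. Let $\theta\ne0$, and let $-j\in\{-p,\dots,0\}$ be the latest time among the entries of $V_{0,0}$ with a non-zero coefficient. On the slab $-j-1<s\le-j$, the kernels of earlier entries vanish. There, $\theta\cdot\mathbf k$ is a non-trivial combination of distinct spatial translates of $f(A,-j-s,-\xi)$, which is not the zero function. After a Fourier transform in $\xi$, the combination acts as multiplication by a non-zero trigonometric polynomial. Such a polynomial vanishes only on a null set, and the claim follows.

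Thus $\int(\theta\cdot\mathbf k)^2d\Pi$ is a positive definite form. As $\mathbf k$ is bounded with support of finite measure, there is $\epsilon>0$ with $\Pi(|\theta\cdot\mathbf k|\ge\epsilon|\theta|)\ge\epsilon$ for all $\theta\ne0$. Since $\operatorname{Re}\Phi\le0$,
\[
\big|\E[e^{\ii\theta\cdot U_{0,0}}]\big|\le\exp\Big(\epsilon\sup_{|t|\ge\epsilon|\theta|}\operatorname{Re}\Phi(t)\Big),
\]
which decays faster than every power of $|\theta|$. By the moment assumption, all derivatives of $\theta\mapsto\int\Phi(\theta\cdot\mathbf k)\,d\Pi$ grow at most polynomially. The characteristic function is therefore a Schwartz function, and so is the density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{increments}]
(a) Apply Proposition \ref{shift} to $\mathbf g=(\mathbf f^x)_{x\in B}$ and $\psi((u_x)_x)=P^{-1}\sum_x\ell_h(m\mathbf 1+u_x)$. The left-hand side is $\E[\Delta_1(h)^2]$. Put $d_j=Tf_j-f_j$. The Hessian of $\psi$ is block diagonal, so
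\begin{align*}
|D_1|&\le\frac1P\sum_j\|\partial_j\ell_h\|_\infty\sum_x|d_j^x(z)|,\\
|D_2|&\le\frac1P\sum_{j,l}\|\partial_j\partial_l\ell_h\|_\infty\sum_x|d_j^x(z)|\,|f_l^x(z')| .
\end{align*}
By \eqref{schur}, the $L^2$ norm of $D_1$ is at most $L_1(h)\tau/\sqrt P$. For $D_2$ we first use Minkowski's inequality in $z'$, which replaces $|f_l^x(z')|$ by $\sigma$. Then \eqref{schur} gives the bound $L_2(h)\sigma\tau/\sqrt P$.

(b) Define the random density
\[
Q_n(u)=\frac1P\sum_{x\in B}\mathfrak p(u-W_{n,x}).
\]
Then $\E[r_n(h)|\F_{n-p-1}]=\int\ell_hQ_n$. The required identity therefore holds with $g_n=\E[Q_{n+1}-Q_n|\F_{n-p-1}]$. By Jensen's inequality and stationarity, it suffices to show that $\E\|Q_1-Q_0\|_*^2\le C/P$.

The kernel of $W_{0,0}$ has components $\bar f_j=f_j\mathbf 1\{s\le-p-1\}$. For $d_j=T\bar f_j-\bar f_j$ we have
\[
|d_j|\le|Tf_j-f_j|+|Tf_j|\,\mathbf 1\{-p-1<s\le-p\}.
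\]
The last term is bounded and has bounded support in $(s,\xi)$. Hence $[d_j]<\infty$.

For $u\in\R^q$, let $\phi_u(w)$ be the value at $u$ of $\mathcal A[\mathfrak p(\cdot-w)]$. This is a Schwartz function of $w$. The coefficients of $\mathcal A$ are polynomials of degree at most $4q$, so
\begin{equation}\label{growth}
\Big(\int|\partial_w^\beta\phi_u(w)|^2du\Big)^{1/2}\le C(1+|w|)^{4q},\qquad|\beta|\le2 .
\end{equation}
For each $u$, apply Proposition \ref{shift} to $\mathbf g=(\bar{\mathbf f}^x)_{x\in B}$ and $\psi((w_x)_x)=P^{-1}\sum_x\phi_u(w_x)$, and integrate over $u$. By \eqref{operator}, the left-hand side becomes $\E\|Q_1-Q_0\|_*^2$.

On the right-hand side, the derivatives of $\phi_u$ are evaluated at points of norm at most $|W_{0,x}|+C(|y|+|y'|)$, because $f$ is bounded. Use Minkowski's inequality in $L^2(\mathbb P\otimes du)$, together with \eqref{growth} and the moments of $W_{0,0}$. In that norm,
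\begin{align*}
\|D_1(z,y)\|&\le\frac CP(1+|y|)^{4q}\sum_j\sum_x|d_j^x(z)|,\\
\|D_2(z,y,z',y')\|&\le\frac CP(1+|y|)^{4q}(1+|y'|)^{4q}\sum_{j,l}\sum_x|d_j^x(z)|\,|\bar f_l^x(z')| .
\end{align*}
The powers of $y$ and $y'$ are square integrable because the seed has all moments. As in (a), both $L^2$ norms are at most $C/\sqrt P$. Finally, changing $m$ only translates $\mathfrak p$, so \eqref{growth} is uniform for bounded $m$.
\end{proof}

The next lemma is Hoeffding's inequality combined with the coloring argument of Janson \cite{Janson}.

\begin{Lemma}\label{hoeffding}
Let $F=\sum_{j=n-p}^{n+1}t_jr_j(h)$ with real coefficients $t_j$. Then
\[
\E\Big[\exp\big(F-\E[F|\F_{n-p-1}]\big)\,\Big|\,\F_{n-p-1}\Big]\le\exp\Big(\frac{b}{8P}\Big(\sum_j|t_j|\Big)^2\Big).
\]
\end{Lemma}

\begin{proof}
Put $t=\sum_j|t_j|$. The variable $F_x=\sum_jt_j\ell_h(V_{j,x})$ lies in an interval of length $t$. All entries of these examples lie in the past cone of $(n+1,x)$. So $F_x$ depends on the noise after time $n-p-1$ only at spatial distance less than $c(p+2)$ from $x$.

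Split $B$ into the $b$ residue classes modulo $\lceil2c(p+2)\rceil$, of sizes $P_1,\dots,P_b$. Within a class the $F_x$ are conditionally independent. By Hoeffding's lemma, their centered sum is sub-Gaussian with scale $t\sqrt{P_i}/2$. By H\"older's inequality, sub-Gaussian scales add under arbitrary dependence. Thus $F=P^{-1}\sum_xF_x$, once centered, has scale at most $t\sum_i\sqrt{P_i}/(2P)\le t\sqrt{b/(4P)}$.
\end{proof}

For bounded $S$, put $\Psi(S)=-\eta^{-1}\log\pi[e^{-\eta S}]$. The Donsker-Varadhan formula states that $\Psi(S)=\min_\rho\{\rho[S]+KL(\rho,\pi)/\eta\}$, with minimizer $\rho_S$. Hence $\Psi$ is concave, and
\begin{equation}\label{concave}
\Psi(S')\le\Psi(S)+\rho_S[S'-S].
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: reduction to second differences.} Put
\[
S_0(h)=a\int\ell_h\Xi,\qquad S_k=S_0+\sum_{j=1}^kr_j,\qquad M_k=S_k+r_k .
\]
For each window length $k$, shift time by $N-k$. Stationarity gives
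\begin{equation}\label{window}
\FR(\hat\rho^{\,\mathrm I})=\frac1N\sum_{k=0}^{N-1}\E\big[\rho_{M_k}[r_{k+1}]\big].
\end{equation}
By \eqref{concave},
\[
\rho_{M_k}[r_k]\le\Psi(M_k)-\Psi(S_k),\qquad\rho_{M_k}[\Delta_{k+1}]\le\Psi(M_k)-\Psi(M_k-\Delta_{k+1}).
\]
We add these inequalities and use $S_{k+1}=M_k+\Delta_{k+1}$. This gives
\[
\rho_{M_k}[r_{k+1}]\le\Psi(S_{k+1})-\Psi(S_k)+E_k,
\]
where $E_k=2\Psi(M_k)-\Psi(M_k+\Delta_{k+1})-\Psi(M_k-\Delta_{k+1})$.

Since $\Xi$ is centered, $\E[\Psi(S_N)]\le N\rho[R]+KL(\rho,\pi)/\eta$ for every fixed $\rho$. Also $\E[\Psi(S_0)]\ge-a\,\E\|\Xi\|_1\ge-a$. Therefore
\begin{equation}\label{telescoped}
\FR(\hat\rho^{\,\mathrm I})\le\rho[R]+\frac{KL(\rho,\pi)}{\eta N}+\frac aN+\frac1N\sum_{k=0}^{N-1}\E[E_k].
\end{equation}

\emph{Step 2: the recent noise.} Fix $k$ and put
\[
\mathcal G=\F_{k-p-1}\vee\sigma(\Xi),\qquad\bar M=\E[M_k|\mathcal G],\qquad\beta=\E[\Delta_{k+1}|\mathcal G].
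\]
By \eqref{concave} with $S=\bar M$, we have $\E[\Psi(M_k)|\mathcal G]\le\Psi(\bar M)$. The terms of $M_k\pm\Delta_{k+1}$ that are not $\mathcal G$-measurable are multiples of $r_{k-p},\dots,r_{k+1}$, and the absolute values of their coefficients add up to at most $p+4$. Jensen's inequality and Lemma \ref{hoeffding} give
\[
\E[-\Psi(M_k\pm\Delta_{k+1})|\mathcal G]\le\frac1\eta\log\pi\Big[\E\big[e^{-\eta(M_k\pm\Delta_{k+1})}\big|\mathcal G\big]\Big]\le-\Psi(\bar M\pm\beta)+\frac{\eta\kappa}{2P}.
\]
Hence
\begin{equation}\label{recent}
\E[E_k|\mathcal G]\le\frac{\eta\kappa}{P}+2\Psi(\bar M)-\Psi(\bar M+\beta)-\Psi(\bar M-\beta).
\end{equation}

\emph{Step 3: the old noise.} By Theorem \ref{increments}(b), $\beta(h)=\int\ell_hg_k$, so $|\beta|\le\|g_k\|_*$. Condition on $\F_{k-p-1}$, and let $J(t)$ be the expectation of $\Psi(\bar M+t\beta)$ over $\Xi$. Then $J'(t)$ is the expectation of $\rho_{\bar M+t\beta}[\beta]$. We bound the Lipschitz constant of $J'$ in two ways.

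First, $-J''(t)$ is $\eta$ times the expected variance of $\beta$ under $\rho_{\bar M+t\beta}$. So $|J''|\le\eta\|g_k\|_*^2$.

Second, let $a>0$. Adding $t\beta$ to $\bar M$ has the same effect as replacing $\Xi$ by $\Xi+tg_k/a$. This shifts the Gaussian sequence $(G_\alpha)$ by a vector of Euclidean norm $|t|\,\|g_k\|_*/a$. By Pinsker's inequality, the laws of this sequence for $t$ and $t'$ are at total variation distance at most $|t-t'|\,\|g_k\|_*/(2a)$. Since $|\beta|\le\|g_k\|_*$, it follows that $|J'(t)-J'(t')|\le|t-t'|\,\|g_k\|_*^2/a$.

Together these bounds give $2J(0)-J(1)-J(-1)\le\min\{\eta,1/a\}\,\|g_k\|_*^2$. Taking expectations in \eqref{recent}, we get
\[
\E[E_k]\le\frac{\eta\kappa}{P}+\frac{C_Z}{P}\min\Big\{\eta,\frac1a\Big\}.
\]
With \eqref{telescoped}, this proves \eqref{oracleI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{typeII}]
Now put $S_k=\sum_{j=1}^k(r_j+\eta\Delta_j^2)$ and $M_k=S_k+r_k$. Formula \eqref{window} then holds for $\hat\rho^{\,\mathrm{II}}$. We have $|\eta\Delta_{k+1}|\le\frac12$, and $e^{-t-t^2}\le1-t$ for $t\le\frac12$. Using also \eqref{concave},
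\begin{align*}
\Psi(S_{k+1})&=\Psi(M_k)-\frac1\eta\log\rho_{M_k}\big[e^{-\eta\Delta_{k+1}-\eta^2\Delta_{k+1}^2}\big]\\
&\ge\Psi(M_k)+\rho_{M_k}[\Delta_{k+1}]\ \ge\ \Psi(S_k)+\rho_{M_k}[r_{k+1}].
\end{align*}
Since $\Psi(S_0)=0$, summing gives $\sum_{k<N}\rho_{M_k}[r_{k+1}]\le\rho[S_N]+KL(\rho,\pi)/\eta$. Take expectations and apply Theorem \ref{increments}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Write $\Delta_{N+1}=\beta+\zeta$ with $\beta=\E[\Delta_{N+1}|\F_{N-p-1}]$. By Theorem \ref{increments}(b) and Markov's inequality, $\sup_h|\beta(h)|\le\sqrt{C_Z/(\delta P)}$ with probability at least $1-\delta$.

By Lemma \ref{hoeffding}, $\E[e^{t\zeta(h)}]\le e^{t^2b/(2P)}$ for all real $t$. Integrating over $t$ against the centered normal law of variance $P/(2b)$ gives $\E[e^{P\zeta(h)^2/(4b)}]\le\sqrt2$. So $\pi[e^{P\zeta^2/(4b)}]\le\sqrt2/\delta$ with probability at least $1-\delta$. On this event, the Donsker-Varadhan formula gives for all $\rho$
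\[
\rho[\zeta]^2\le\rho[\zeta^2]\le\frac{4b}{P}\big(KL(\rho,\pi)+\log(\sqrt2/\delta)\big).
\]
A union bound concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{iid}]
Let $f$ be constant on $\{s\le s_0,\ |\xi|\le cs\}$ and zero elsewhere, with $0<s_0<\min\{1,1/(2c)\}$. The pixel values are then independent and $W_{n,x}=0$, so we may take $C_Z=0$. Every non-degenerate infinitely divisible law with finite variance occurs as the marginal law of such a field.

Put $\epsilon=\sqrt{D/(12qNP)}\le\frac12$, and fix rationally independent numbers $a_1,\dots,a_D$. For $\theta\in\{-1,1\}^D$ we use the marginal law of
\[
Y=\sum_{i=1}^Da_i(N_i^+-N_i^-)+s_1G .
\]
Here $N_i^\pm$ is Poisson with mean $(1\pm\epsilon\theta_i)/(2D)$, $G$ is standard normal, $s_1>0$, and all variables are independent. Assumption \ref{regular} holds, and
\[
\E[e^{\ii tY}]=\exp\Big(-\frac{s_1^2t^2}2-\frac1D\sum_i(1-\cos ta_i)+\frac{\ii\epsilon}D\sum_i\theta_i\sin ta_i\Big).
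\]
Let $\mathcal H=\{-1,1\}^D$ and $\ell_h=\frac12(1-\sin(t_hY))$. By Kronecker's theorem, we can choose $t_h$ so that each $e^{\ii t_ha_i}$ is arbitrarily close to $\ii h_i$. We then take $s_1$ small. Up to an arbitrarily small error,
\[
R(h)=\frac12-\frac1{2e}\sin\Big(\frac{\epsilon\,\theta\cdot h}{D}\Big),\qquad\text{and so}\qquad R(h)-R(\theta)\ge\frac{\epsilon}{4D}\,\#\{i:h_i\ne\theta_i\}.
\]
Frame $N+1$ is independent of the data, so $\FR(\hat\rho)=\E[\hat\rho[R]]$. The data contain at most $2qNP$ pixel values. Changing one sign of $\theta$ gives a Kullback-Leibler divergence of at most $\frac\epsilon D\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2/D$ per value, hence at most $\frac12$ in total. The total variation distance is therefore at most $\frac12$. As in Assouad's lemma \cite{Tsybakov}, for uniform $\theta$ each sign is estimated wrongly with probability at least $\frac14$. The average excess risk is thus at least $\epsilon/16$, minus an arbitrarily small error.
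\end{proof}

\subsection{Proofs of Section \ref{ensemble}}

\begin{proof}[Proof of Corollary \ref{bayes}]
We may assume $\varepsilon\le\frac13$. Put $n=NP$ and $J=\lceil n^{\varepsilon/q}\rceil$. Consider all functions
\[
\mathfrak q=\sum_{\alpha\in\{0,\dots,J-1\}^q}c_\alpha e_\alpha,\qquad c_\alpha\in n^{-1}\Z\cap[-1,1].
\]
For each of them, choose $h_{\mathfrak q}\in\mathcal H$ that minimizes $\int\ell_h\mathfrak q$ up to $1/n$. Let $\pi$ be uniform on these predictors, and let $K=J^q\log(2n+1)\le Cn^{2\varepsilon}$.

By Lemma \ref{schwartz}, the density $\mathfrak p_\infty=\E[\mathfrak p(\cdot-W_{0,0})]$ of $V_{0,0}$ is a Schwartz function. Its Hermite coefficients lie in $[-1,1]$ and decay faster than every power. Truncating its expansion therefore costs $O(J^{-l})$ in $L^1$ for every $l$. Rounding the coefficients costs at most $CJ^{3q/2}/n$. So some $\mathfrak q$ satisfies $\|\mathfrak p_\infty-\mathfrak q\|_1\le Cn^{-1/2}$, and then $R(h_{\mathfrak q})\le\inf R+Cn^{-1/2}$. Apply \eqref{headline} to the point mass at $h_{\mathfrak q}$.
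\end{proof}

\begin{proof}[Proof of Proposition \ref{slow}]
(i) Use the coordinates $u=(t+x)/2$ and $u'=(t-x)/2$. Then $\varrho=\E[e^{-A|u|}e^{-A|u'|}]$, where $A$ is Gamma distributed with shape $\gamma$ and rate $1$. On the observed cube, each coordinate stays in an interval of length $l=N+1$.

On $[0,l]$, the measure $\mu_A=\frac12(\delta_0+\delta_l+A\,ds)$ has mass $1+Al/2$ and satisfies $\int e^{-A|u-s|}\mu_A(ds)=1$ for all $u\in[0,l]$. Let $\Sigma$ be the covariance matrix of the data. Apply the Cauchy-Schwarz inequality for the positive definite kernel $e^{-A|u|}e^{-A|u'|}$ to a weight vector $w$ and to a translate of $\mu_A\otimes\mu_A$. Averaging over $A$ gives
\[
w^\top\Sigma w\ \ge\ \E\big[(1+Al/2)^{-2}\big]\,(w\cdot\mathbf 1)^2\ \ge\ \tfrac49\,\mathbb P(A\le1/l)\,(w\cdot\mathbf 1)^2 .
\]
Hence
\begin{equation}\label{information}
\mathbf 1^\top\Sigma^{-1}\mathbf 1\le CN^\gamma .
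\end{equation}
The Kullback-Leibler divergence between the laws of the data with means $m$ and $-m$ is $2m^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1$. It is at most $\frac12$ when $m$ is a small multiple of $N^{-\gamma/2}$. Under one of the two means, the worse predictor is then chosen with probability at least $\frac14$. Since $|R(h_+)-R(h_-)|$ is of order $|m|$, the claim follows.

(ii) Let $F$ and $\varphi$ be the standard normal distribution function and density. Take $m=\mu N^{-\gamma/2}$, with $\mu>0$ chosen below, so that $h_+$ is the better predictor. Put
\[
d_n=r_n(h_-)-r_n(h_+)=\frac1N\sum_{x\in B}\operatorname{sgn}Z_n(x),\qquad\bar d=\frac1N\sum_{n=1}^Nd_n .
\]
Then
\[
\FR(\bar\rho_\lambda)-R(h_+)=\E\Big[\frac{d_{N+1}}{1+e^{\lambda N\bar d}}\Big].
\]
The Hermite expansion gives $\operatorname{sgn}(m+z)=2F(m)-1+2\varphi(m)z+\psi_m(z)$, where $\psi_m$ has Hermite rank at least two and variance at most one. The frame average of $\psi_m(Z-m)$ thus has variance at most $N^{-2}\sum_{x,x'}\varrho(0,x-x')^2=o(N^{-\gamma})$. By convexity, the same holds for the average over the cube. It follows that
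\[
\frac{N^{\gamma/2}}{2\varphi(0)}\,(\bar d,d_{N+1})\longrightarrow(\mu+G,\mu+G')
\]
in law and with bounded second moments, where $(G,G')$ is centered Gaussian. Put $k(t)=\int_0^12(1-x)\max\{t,x\}^{-\gamma}dx$. Riemann sums in \eqref{corr} give
\[
s^2:=\E[G^2]=\int_0^12(1-t)k(t)\,dt,\qquad\E[GG']=\int_0^1k(t)\,dt .
\]
The function $k$ is positive and strictly decreasing, so $\E[G'|G]=\theta G$ with $0<\theta<1$.

Take any sequence of temperatures, and pass to a subsequence along which $2\varphi(0)\lambda N^{1-\gamma/2}$ converges to some $\lambda'\in[0,\infty]$. The excess risk, multiplied by $N^{\gamma/2}/(2\varphi(0))$, then converges to
\[
\E\Big[\frac{\mu+\theta G}{1+e^{\lambda'(\mu+G)}}\Big].
\]
For $y\ne0$, the function $y\mapsto1/(1+e^{\lambda'y})$ is a mixture of the indicators $\mathbf 1\{y<t\}$ over a symmetric law of $t\in[-\infty,\infty]$. The limit is therefore a mixture of the numbers $\frac12(J(t)+J(-t))$, where
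\[
J(t)=\E\big[(\mu+\theta G)\mathbf 1\{\mu+G<t\}\big],\qquad J'(t)=\big((1-\theta)\mu+\theta t\big)\,\frac1s\,\varphi\Big(\frac{t-\mu}s\Big).
\]
For $t\ge0$ we have $J'(t)\ge J'(-t)$. Hence the limit is at least
\[
J(0)=\mu F(-\mu/s)-\theta s\,\varphi(\mu/s).
\]
As $\theta<1$ and $xF(-x)/\varphi(x)\to1$ for $x\to\infty$, this is positive for large $\mu$. The bound does not depend on the sequence of temperatures, which proves (ii).

(iii) For integers $n$ and $n'$, the average of $2\cos(\omega(n-s)+\omega')\cos(\omega(n'-s)+\omega')$ over the two angles is $\mathbf 1\{n=n'\}$. The frames of the new Gaussian field are therefore independent, and each has the law of a frame of the MSTOU process. In particular $\FR(\hat\rho)=\E[\hat\rho[R]]$. Applying \eqref{information} to each frame, the divergence between the means $m$ and $-m$ is at most $Cm^2N^{1+\gamma}$. We conclude as in (i), with $m$ a small multiple of $N^{-(1+\gamma)/2}$.
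\end{proof}

\end{document}
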